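\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\textbf{Proof:}}}{$\blacksquare$\vskip\belowdisplayskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Ising Ferromagnets with Arbitrary Fields on $G(n,d/n)$:\\ an FPRAS below the Kesten--Stigum Bound and \#BIS-Hardness above It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ferromagnetic Ising model on the Erd\H{o}s--R\'enyi graph $G(n,d/n)$ with arbitrary external fields. The fields may have both signs and may be chosen after seeing the graph. Mossel and Sly gave a polynomial time sampler for this model in the uniqueness regime $d\tanh\beta<1$. We show that for every fixed $d>1$ the computational threshold is the Kesten--Stigum bound $d\tanh^2\beta=1$, unless \#BIS has an FPRAS.

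If $d\tanh^2\beta<1$, then with high probability over the graph there are an FPRAS and a polynomial time sampler for all fields and all couplings in $[0,\beta]$. If $d\tanh^2\beta>1$, then there is $c>0$ such that approximating the partition function within a factor $\exp(n^c)$, for all fields on a typical graph, is \#BIS-hard. The case of equality is left open.

The algorithm applies to a deterministic class of graphs that are sparse on average. This class also contains random regular graphs of every degree at least three, up to their Kesten--Stigum bound. The main structural fact is that below the bound, whatever the fields, the Bethe free energy is strongly concave around its near-maximizers except in a bounded number of directions.
\end{abstract}

\section{Introduction}

The partition function of a ferromagnetic Ising model can be approximated in polynomial time on every graph when all external fields have the same sign~\cite{JS}. With fields of both signs the problem is equivalent to \#BIS, the problem of approximately counting independent sets in bipartite graphs~\cite{GJ}. No polynomial time algorithm is known for \#BIS. Fields of both signs are nevertheless the usual case in applications, where they represent data or disorder.

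Mossel and Sly~\cite{MS09} showed that on $G(n,d/n)$ one can sample with arbitrary fields when $d\tanh\beta<1$. They later proved that this is exactly the threshold for rapid mixing of the Gibbs sampler~\cite{MS13}. The slow mixing beyond that point occurs already at zero field, where other algorithms succeed. So it does not tell us at which temperature arbitrary fields make the problem hard on a sparse random graph.

We answer this question. The transition takes place at $d\tanh^2\beta=1$, the Kesten--Stigum bound for reconstruction on the Poisson tree. Between the two thresholds the model can have coexisting phases and critical points, and the fields decide where these are. The algorithm has to find the phases and weigh them correctly. It can do so because, below the Kesten--Stigum bound, no small set of vertices can order by itself. Above the bound, polynomially many small sets can order separately, and the fields can wire them into a hard instance.

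\subsection{The Ising Model}

\begin{definition}
Let $G=(V,E)$ have $n$ vertices, let $0\le\beta_{uv}\le\beta$ for $uv\in E$, and let $h\in\mathbb R^V$. The Ising model is the distribution on $\{\pm1\}^V$ given by
\[
P_h(\sigma)=\frac1{Z(h)}\exp\Big(\sum_{uv\in E}\beta_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big).
\]
It is \emph{homogeneous} if every $\beta_{uv}$ equals $\beta$. We write $\theta=\tanh\beta$ and assume $\beta>0$.
\end{definition}

We write $m(h)$ for the mean of $\sigma$ and $\Sigma$ for its covariance matrix. The entries of $\Sigma$ are nonnegative by the FKG inequality. The \emph{susceptibility} of $v$ is $\chi_v=\sum_u\Sigma_{uv}$.

\subsection{Approximate Counting and Sampling}

An \emph{FPRAS} returns $Z(h)$ within a factor $1\pm\eps$, with probability at least $3/4$, in time polynomial in the input length and $1/\eps$. A \emph{polynomial time sampler} returns, within the same time, a configuration whose law is within total variation distance $\eps$ of $P_h$.

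Fixing a spin amounts to setting its couplings to zero and shifting the fields of its neighbors. The models on a given graph are therefore closed under conditioning, and the tree walk of Sinclair and Jerrum gives the following (\cite[Section 4]{SJ}; see \cite[Proposition 2.1]{LY} for the weighted form).

\begin{proposition}\label{prop:SJ}
Suppose that on a family of graphs a polynomial time algorithm estimates $Z(h)$ within a fixed polynomial factor, with probability at least $3/4$, for all couplings in $[0,\beta]$ and all fields. Then these models have an FPRAS and a polynomial time sampler.
\end{proposition}

\subsection{Erd\H{o}s--R\'enyi Random Graphs and Tame Graphs}

Let $d_v$ be the degree of $v$, and let $g_v\le\infty$ be the length of the shortest cycle through $v$. Let $B(v,r)$ be the ball of radius $r$ and $e(S)$ the number of edges inside $S$. A walk is \emph{non-backtracking} (NB) if it never reverses its last step. A \emph{path} is a self-avoiding walk. The algorithm uses only the following properties of the graph. In them, the weight $k_v$ measures how dense the graph is near $v$.

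\begin{definition}
Let $0<\rho<1$. A family of graphs with efficiently computable weights $k_v\ge1$ is \emph{$\rho$-tame} if there are constants $C,\eta>0$ such that, with
\[
R=\lfloor\eta\log n\rfloor\le\ell=\lceil\log n/\log\rho^{-2}\rceil,
\]
the following hold as $n\to\infty$.
\begin{itemize}
\item[(T1)] $\max_vd_v=o(\log n)$, $d_v\le Ck_v$ for all $v$, and $\sum_ve^{k_v/C}\le Cn$.
\item[(T2)] For every $u$, the sum of $\rho^{2|\gamma|}/k_{\mathrm{end}(\gamma)}$ over all NB walks $\gamma$ from $u$ is at most $C$.
\item[(T3)] For every $\delta>0$ there is $\eps>0$ such that $e(S)\le|S|+\delta\sum_{v\in S}1/k_v$ whenever $|S|\le\eps n$.
\item[(T4)] Every ball of radius $R$ contains at most one cycle, and all but $o(n)$ contain none. At most $\rho^{-2j}\log^Cn$ NB walks of length $j\le R$ start at any vertex.
\item[(T5)] Any two vertices are joined by at most $\log^Cn$ NB walks of length at most $\ell+R$.
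\item[(T6)] For every fixed $A$, eventually $\sum_vk_ve^{Ad_v}\rho^{2g_v}\le\log n$.
\end{itemize}
\end{definition}

\subsection{Our Results}

The parameters $d$ and $\beta$ are fixed. \emph{With high probability} means with probability $1-o(1)$ over the graph.

\begin{theorem}\label{thm:ER}
Let $d>1$ and $d\tanh^2\beta<1$. There are algorithms which, with high probability over $G(n,d/n)$, are an FPRAS and a polynomial time sampler for the Ising model, simultaneously for all couplings $\beta_{uv}\in[0,\beta]$ and all fields. For integer $d\ge2$ the same holds on the uniformly random $(d+1)$-regular graph.
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $d\tanh^2\beta>1$. There is $c=c(d,\beta)>0$ with the following property. Suppose a randomized polynomial time algorithm, with high probability over $G(n,d/n)$, estimates the homogeneous partition function $Z(h)$ within a factor $\exp(n^c)$ for every $h$, succeeding with probability at least $3/4$. Then \#BIS has an FPRAS.
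\end{theorem}

Conversely, an FPRAS for \#BIS would give one for the Ising model on all graphs~\cite{GJ}. So above the bound, the problem on a typical sparse random graph is as hard as on the worst graph. Theorem~\ref{thm:ER} is a consequence of a deterministic statement.

\begin{theorem}\label{thm:general}
If $\tanh\beta<\rho$, then on every $\rho$-tame family the Ising model has an FPRAS and a polynomial time sampler, for all couplings in $[0,\beta]$ and all fields.
\end{theorem}

The exponent of the running time depends on $\beta$ and on the family. We have made no attempt to keep it small.

\subsection{Related Work and Open Problems}

The closest earlier algorithm beyond uniqueness is that of Koehler, Lee and Risteski~\cite{KLR}. It handles arbitrary fields on random regular graphs for $\beta$ up to a constant times $d^{-1/2}$, by enumerating over the few outlying eigenvectors of the adjacency matrix. On $G(n,d/n)$ the high degree vertices produce nearly linearly many outliers. Liu, Mohanty, Rajaraman and Wu~\cite{LMRW} overcame this for the Gibbs sampler with randomly signed or centered interactions, again for $\beta=O(d^{-1/2})$. Helmuth, Lee, Perkins, Ravichandran and Wu~\cite{HLPRW} treat independent random fields of large variance. On general graphs, Liu and Yin~\cite{LY} give an algorithm with running time $\exp(\widetilde O(n^{1/3}))$.

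Recent algorithms reach the Kesten--Stigum bound for the antiferromagnet on random regular graphs~\cite{BHLLR}, and the critical temperature for the Sherrington--Kirkpatrick model~\cite{DHMR}. Those results concern high temperature phases of models without adversarial fields. For antiferromagnets on worst-case graphs, the computational transition is at uniqueness~\cite{Weitz,Sly,SS}. We know of no earlier result that locates the transition for worst-case fields on a random graph.

Three questions remain. The first is the case $d\tanh^2\beta=1$. The second is the analogue of Theorem~\ref{thm:hard} for regular graphs, since our reduction uses vertices of large constant degree. The third is whether Theorem~\ref{thm:ER} survives when the couplings also have arbitrary signs. Our proof uses positivity at almost every step.

\subsection{Proof Technique}

We estimate $Z(h)$ within a polynomial factor by importance sampling along stochastic localization~\cite{Eldan,EM}. Its use as an algorithm, with a mean field approximation of the magnetization, is due to El Alaoui, Montanari and Sellke~\cite{EMS}. See also~\cite{DLSS}, where a different sampler takes over once most spins are polarized. The steps are as follows.

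\begin{itemize}
\item The Bethe free energy is strongly concave in every direction that is supported on a small set. This follows from a Hardy type inequality for sparse sets.
\item The true magnetization is nearly a critical point of the Bethe free energy. The squared error is $O(\log n)$ plus a multiple of the mean square susceptibility.
\item A weak Gaussian observation of the spins bounds the mean square susceptibility, even at a critical point. After the observation the magnetization nearly maximizes the Bethe free energy.
\item Near such a point the Hessian has boundedly many small eigenvalues. Otherwise, as in higher order Cheeger inequalities~\cite{LOT}, there would be a soft direction of small support.
\item The near-maximizers can be covered by boundedly many small balls, which we find using minimum cuts.
\item In the spirit of~\cite{KLR}, we guess the ball and the position along the soft directions. This gives a log-concave distribution whose overlap with the law of the observation is inverse polynomial.
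\item After a bounded number of observations most fields are strong. The self-avoiding walk algorithm of~\cite{Weitz,MS09} then finishes the computation.
\end{itemize}

For hardness, we use strong fields to delete vertices. What remains is a collection of trees of size $n^{1-\alpha}$. The roots of two such trees are correlated through the edges between their leaves when $d\theta^2>1$ and $\alpha$ is small.

\section{Proofs}

In Sections~\ref{s:small}--\ref{s:main} the graph is $\rho$-tame, $\theta<\rho$, and $n$ is large. Constants $C,c>0$ may change from line to line. They never depend on $n$, the fields or the couplings. We put $\theta_1=(\theta+\rho)/2$.

\subsection{Small sets are subcritical}\label{s:small}

For edge weights $w\in[0,1)^E$ define the quadratic form
\[
Q_w(\xi)=\sum_v\xi_v^2+\sum_{uv\in E}\frac{w_{uv}^2(\xi_u^2+\xi_v^2)-2w_{uv}\xi_u\xi_v}{1-w_{uv}^2}.
\]

\begin{lemma}\label{lem:hardy}
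There are constants $\eps_0>0$ and $C_0\ge1$ such that, with $\kappa_v=C_0k_v$,
\[
Q_w(\xi)\ge\sum_v\xi_v^2/\kappa_v
\]
for all $w\in[0,\theta_1]^E$ and all $\xi$ supported on at most $\eps_0n$ vertices.
\end{lemma}

\begin{proof}
Let $A_u$ be $b$ times the sum in (T2), where $b>0$ is so small that $A_u\le1-\theta_1^2/\rho^2$ for all $u$. Let $a_{uv}$ be the part of $A_u$ coming from walks whose first step is not to $v$, including the trivial walk. Then
\[
A_u=\frac b{k_u}+\rho^2\sum_{v\sim u}a_{vu},\qquad a_{uv}=A_u-\rho^2a_{vu}.
\]
Take $\eps_0$ from (T3) with $\delta=b/2$, and let $S$ be the support of $\xi$. Apply (T3) to all subsets of $S$. By max-flow min-cut, there are $\alpha_{uv}\ge0$ with $\alpha_{uv}+\alpha_{vu}=1$ on each edge inside $S$, such that $o_u:=\sum_v\alpha_{uv}\le1+b/(2k_u)$.

Edges leaving $S$ contribute nonnegatively to $Q_w$. For an edge inside $S$ we use $(x-y)^2\ge ax^2-\frac a{1-a}y^2$ with $a=a_{uv}$. Its contribution is
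\[
\frac{(\xi_u-w_{uv}\xi_v)^2}{1-w_{uv}^2}-\xi_u^2\ge a_{uv}(\xi_u^2-\rho^2\xi_v^2)-\xi_u^2.
\]
Average this bound and its mirror image with weights $\alpha_{uv}$ and $\alpha_{vu}$, and sum over the edges. The coefficient of $\xi_u^2$ is
\[
1-o_u+o_uA_u-\rho^2\sum_{v\sim u,\,v\in S}a_{vu}\ \ge\ (1-o_u)(1-A_u)+\frac b{k_u}\ \ge\ \frac b{2k_u}.
\]
So any $C_0\ge2/b$ works.
\end{proof}

We enlarge $C_0$ so that $d_v\le\kappa_v$. By (T1), all empirical moments of $\kappa$ are bounded and $\max_v\kappa_v=O(\log n)$. From now on
\[
D=\operatorname{diag}(\kappa_v),\qquad\|x\|^2=\sum_vx_v^2/\kappa_v,\qquad\|x\|_*^2=\sum_v\kappa_vx_v^2 .
\]
We write $|x|$ for the Euclidean norm. Note that $|x|_1\le C\sqrt n\,\|x\|$.

\subsection{Covariance bounds}

We use Newman's consequence of the FKG inequality~\cite{Newman}. If flipping spin $u$ changes $f$ by at most $2a_u$ and changes $f'$ by at most $2a'_u$, then
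\begin{equation}\label{eq:newman}
|\Cov(f,f')|\le\sum_{u,v}a_ua'_v\Sigma_{uv}.
\end{equation}
The function $\E[\sigma_v\mid\sigma_{V\setminus v}]=\tanh(h_v+\sum_u\beta_{uv}\sigma_u)$ changes by at most $e^{Cd_v}\Sigma_{vv}$ when a neighbor is flipped. Hence
\begin{equation}\label{eq:nbr}
\Sigma_{xv}\le e^{Cd_v}\Sigma_{vv}\sum_{u\sim v}\Sigma_{xu}\qquad(x\ne v).
\end{equation}
We also need to compare $G$ with $G-v$:
\begin{equation}\label{eq:cavity}
\Sigma^{G-v}_{bx}\le e^{Cd_v}\Sigma_{bx}.
\end{equation}
To see this, note first that $\Sigma_{bx}\ge\E\Cov(\sigma_b,\sigma_x\mid\sigma_v)$ by monotonicity. Conditioning on $\sigma_v$ changes the fields of $G-v$ by at most $\beta d_v$ in total. Now write a covariance as $\frac12\E(\sigma_b-\sigma'_b)(\sigma_x-\sigma'_x)$ for two independent copies. Given $\sigma+\sigma'$, the difference is a zero field ferromagnet, so the conditional expectation is nonnegative and does not involve the fields. The law of $\sigma+\sigma'$ changes by a factor at most $e^{4\beta d_v}$. This proves~\eqref{eq:cavity}.

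\begin{lemma}\label{lem:cov}
Consider the model on any subgraph of $G$, with distances $d(\cdot,\cdot)$ measured in that subgraph. For all vertices $x,a,b$,
\begin{align}
\Sigma_{xb}&\le2\theta^{d(x,b)}\mathbf 1_{d(x,b)<R}+2\theta^R\sum_{y:\,d(x,y)=R}\Sigma_{yb},\label{eq:simon}\\
\Sigma_{ab}&\le3\rho^{d(a,b)}+n^{-1/2-c}\chi_b.\label{eq:cov}
\end{align}
\end{lemma}

\begin{proof}
The first bound is of Simon--Lieb type~\cite{Simon}. Condition on the sphere of radius $R$ around $x$, and also on $b$ if it lies inside. Use Weitz's tree of self-avoiding walks and the single flip bound on trees~\cite[Lemmas 2.8 and 2.9]{MS09}. Flipping a conditioned spin $y$ changes the probability that $\sigma_x=1$ by at most $\sum_\gamma\theta^{|\gamma|}$, summed over paths from $x$ to $y$ in the ball. By (T4) there are at most two such paths. Now~\eqref{eq:newman} gives~\eqref{eq:simon}.

For~\eqref{eq:cov}, lift $f(x)=\Sigma_{xb}$ to the tree of NB walks from $a$, and let $|x|$ denote depth in this tree. Inequality~\eqref{eq:simon} remains true there, with its first term summed over the lifts of $b$. A walk of length $j\le R$ in the tree takes $j-i$ steps towards the root and then $i$ steps away. So by (T4),
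\begin{equation}\label{eq:super}
\sum_{y:\,d(x,y)=j}\rho^{|y|}\le\rho^{|x|-j}\,\polylog(n).
\end{equation}
Let $U=\sum_{|x|\le\ell}\rho^{|x|}f(x)$. Multiply~\eqref{eq:simon} by $\rho^{|x|}$ and sum over $|x|\le\ell$. By~\eqref{eq:super}, (T5) and $\rho^\ell\le n^{-1/2}$,
\[
U\le\polylog(n)\Big(\rho^{d(a,b)}+(\theta/\rho)^R\big(U+n^{-1/2}\chi_b\big)\Big).
\]
Since $(\theta/\rho)^R\le n^{-c}$, we get $U\le\polylog(n)(\rho^{d(a,b)}+n^{-1/2}\chi_b)$. Finally, \eqref{eq:simon} at the root gives $f(a)\le2\theta^{d(a,b)}+2(\theta/\rho)^RU$.
\end{proof}

\subsection{The Bethe free energy}

Let $\mathsf s(a)$ be the entropy of a spin with mean $a$. Let $\psi_t(a,b)$ be the maximum of $t\,\E_\pi[\sigma\sigma']-I_\pi(\sigma;\sigma')$ over laws $\pi$ of two spins with means $a$ and $b$, where $I$ is mutual information. The \emph{Bethe free energy} is
\[
\Gamma_h(m)=\sum_v\big(\mathsf s(m_v)+h_vm_v\big)+\sum_{uv\in E}\psi_{\beta_{uv}}(m_u,m_v),\qquad m\in[-1,1]^V.
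\]
Ruozzi~\cite{Ruozzi} proved that for ferromagnets with arbitrary fields
\begin{equation}\label{eq:ruozzi}
\max_m\Gamma_h(m)\le\log Z(h).
\end{equation}
We write $\N_\delta$ for the set of $m\in(-1,1)^V$ with $\Gamma_h(m)\ge\max\Gamma_h-\delta n$.

We record some calculus facts; compare~\cite{WF,WJ}. The optimal $\pi$ is an Ising model on one edge with coupling $t$. We have $\psi_0=0$, and $q=\partial_t\psi_t=\E_\pi[\sigma\sigma']$ solves
\[
(1+q)^2-(a+b)^2-e^{4t}\big((1-q)^2-(a-b)^2\big)=0.
\]
The $q$-derivative of the left side is at least $4$. So $\psi$ is smooth on the compact set $[0,\beta]\times[-1,1]^2$, and its derivatives are bounded.

Up to sign, $\psi_t(a,b)+\mathsf s(a)+\mathsf s(b)$ is the Legendre transform of the log-partition function of the edge. Its Hessian is therefore minus the inverse covariance matrix. Also $\partial_1\psi_t=\atanh(\tanh t\tanh\alpha')\in[-t,t]$, where $\alpha'$ is the field on the second spin. Hence $H_m:=-\nabla^2\Gamma_h(m)$ satisfies
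\[
H_m(x):=x^TH_mx=Q_w(\xi),\qquad\xi_v=x_v/\sqrt{1-m_v^2}.
\]
Here $w_{uv}\in[0,\theta]$ is the correlation coefficient of the optimal law on $uv$. By Lemma~\ref{lem:hardy},
\begin{equation}\label{eq:smallset}
H_m(x)\ge\|x\|^2\quad\text{for all $m$, whenever }|\operatorname{supp}x|\le\eps_0n.
\end{equation}
The covariance of $\pi$ equals both $4(1-e^{-4t})\pi_{++}\pi_{--}$ and $4(e^{4t}-1)\pi_{+-}\pi_{-+}$. Moreover $\pi_{+-}\pi_{-+}\le(1-a^2)(1-b^2)/16\le\pi_{++}\pi_{--}$. It follows that
\begin{equation}\label{eq:mixed}
ct\le\partial_1\partial_2\psi_t\le Ct.
\end{equation}
In particular $\Gamma_h$ is supermodular, and the off-diagonal entries of $H_m$ are nonpositive and bounded.

\begin{lemma}\label{lem:residual}
For every $h$, the true magnetization satisfies $\|\nabla\Gamma_h(m(h))\|_*^2\le C\log n+\|\chi\|^2/n$.
\end{lemma}

\begin{proof}
Fix $v$. Let $\nu$ be the law of its neighbors in $G-v$, and let $\delta_v$ be the sum of $\Sigma^{G-v}_{ab}$ over distinct neighbors $a,b$. By repeated use of~\eqref{eq:newman}, each atom of $\nu$ is within $\delta_v$ of the product of its marginals.

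Replacing $\nu$ by this product gives an Ising model on the star around $v$, with magnetizations $m'$. For this model the expression
\[
\partial_v\Gamma_h(m')=h_v-\atanh m'_v+\sum_{u\sim v}\partial_1\psi_{\beta_{uv}}(m'_v,m'_u)
\]
vanishes, by the formula for $\partial_1\psi$. Both $\atanh m_v-h_v$ and the neighboring $m_u$ are computed from $\nu$ by reweighting with factors in $[e^{-\beta d_v},e^{\beta d_v}]$. They therefore differ from their values on the star by at most $e^{Cd_v}\delta_v$. Distinct neighbors of $v$ are at distance at least $g_v-2$ in $G-v$. So by~\eqref{eq:cov} and~\eqref{eq:cavity},
\[
|\partial_v\Gamma_h(m(h))|\le e^{Cd_v}\delta_v\le e^{Cd_v}\Big(\rho^{g_v}+n^{-1/2-c}\sum_{b\sim v}\chi_b\Big).
\]
Square, multiply by $\kappa_v$ and sum, using (T6) and $\max_ve^{Cd_v}\kappa_v=n^{o(1)}$.
\end{proof}

\subsection{Gaussian observations}

Let $\sigma\sim P_h$, let $B_t$ be an independent standard Brownian motion in $\mathbb R^V$, and put
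\[
y_t=tD^{-1}\sigma+D^{-1/2}B_t.
\]
Given the observations up to time $t$, the law of $\sigma$ is $P_{h+y_t}$. Write $m_t$, $\Sigma_t$ and $\chi_t$ for its statistics. Then $m_t$ is a martingale with $dm_t=\Sigma_tD^{-1/2}d\tilde B_t$, for a Brownian motion $\tilde B$~\cite{EM}.

The martingale $\sum_vm_t(v)$ converges to $\sum_v\sigma_v$, and its quadratic variation grows at rate $\|\chi_t\|^2$. At time $T$, the estimator $\sum_v\kappa_vy_T(v)/T$ of $\sum_v\sigma_v$ has mean square error $\sum_v\kappa_v/T$. The conditional mean does at least as well, so
\begin{equation}\label{eq:chi}
\int_T^\infty\E\|\chi_t\|^2\,dt\le Cn/T.
\end{equation}

\begin{lemma}\label{lem:nearmax}
Uniformly in $h$ and in $T$ bounded away from zero, $\E[\max\Gamma_h-\Gamma_h(m_T)]\le Tn/2+o(n)$.
\end{lemma}

\begin{proof}
Let $\Ent_T(A)$ be the conditional entropy of $\sigma_A$ given $y_T$. Let $V_x(A)$ be the variance of $\E[\sigma_x\mid\sigma_A]$ under $P_{h+y_t}$. The I-MMSE formula~\cite{GSV}, applied with and without conditioning on $\sigma_A$, gives
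\[
\Ent_T(A)=\frac12\int_T^\infty\sum_x\kappa_x^{-1}\E V_x(A)\,dt.
\]
Define the Bethe entropy of the true marginals by
\[
\Ent^B_T=\sum_v\Ent_T(v)-\sum_{uv\in E}\big(\Ent_T(u)+\Ent_T(v)-\Ent_T(\{u,v\})\big).
\]
For fixed $x$ and $t$ put $f_v=V_x(v)=\Sigma_{xv}^2/\Sigma_{vv}$. Since $V_x(\{u,v\})\ge\max(f_u,f_v)$,
\[
\Ent_T(V)-\Ent^B_T\le\frac12\int_T^\infty\sum_x\kappa_x^{-1}\,\E\Big[\sum_{uv\in E}\min(f_u,f_v)-\sum_{v\ne x}f_v\Big]dt.
\]
Charge each edge of a breadth first tree of $B(x,R)$ to its endpoint farther from $x$. These terms are cancelled by the second sum.

If the ball has one more edge, that edge contributes at most $\Sigma_{xx}$. This happens for $o(n)$ vertices $x$. For each of them $\int_0^\infty\kappa_x^{-1}\E\Sigma_{xx}\,dt\le2\log2$, by the I-MMSE formula for the observation at $x$ alone.

The remaining edges contribute at most $\sum_{d(x,v)>R}d_vf_v$. For such $v$, \eqref{eq:nbr} and~\eqref{eq:simon} give $\Sigma_{xv}/\Sigma_{vv}\le e^{Cd_v}\theta^R\chi_x$. So this sum is at most $n^{-c}\chi_x^2$. By~\eqref{eq:chi} we conclude that $\Ent_T(V)\le\Ent_T^B+o(n)$.

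Let $\mathcal U$ be the expectation of the exponent in the definition of $P_h$. The mutual information of $\sigma$ and $y_T$ is at most $Tn/2$, so $\log Z(h)\le\mathcal U+\Ent_T(V)+Tn/2$. The definition of $\psi$ gives $\E\Gamma_h(m_T)\ge\mathcal U+\Ent_T^B$. Now apply~\eqref{eq:ruozzi}.
\end{proof}

\subsection{Concavity around the near-maximizers}

The first lemma is a weak form of the higher order Cheeger inequality of Lee, Oveis Gharan and Trevisan~\cite{LOT}. We include a short proof.

\begin{lemma}\label{lem:LOT}
There are $K$ and $C_1\ge8$, depending only on $\eps_0$, with the following property. Let $L$ be a positive semidefinite $n\times n$ matrix with nonpositive off-diagonal entries and eigenvalues $\lambda_1\le\lambda_2\le\cdots$, where $n\ge K$. Then some $x\ne0$ with $|\operatorname{supp}x|\le\eps_0n$ satisfies $x^TLx\le C_1\lambda_K|x|^2$.
\end{lemma}

\begin{proof}
Write the $v$th coordinates of the first $K$ orthonormal eigenvectors as $r_v\omega_v\in\mathbb R^K$, with $r_v\ge0$ and $|\omega_v|=1$. Let $N$ be a standard Gaussian vector in $\mathbb R^K$. Put $\zeta_v=b(\langle\omega_v,N\rangle-s)_+$, where $s$ and $b$ are chosen so that $\Pr(\zeta_v>0)=\eps_0/4$ and $\E\zeta_v^2=1$. Let $x_v=r_v\zeta_v$. Then
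\[
\E\,x^TLx=r^TLr+\sum_{u<v}|L_{uv}|r_ur_v\E(\zeta_u-\zeta_v)^2\le(1+b^2)K\lambda_K.
\]
Indeed $\E(\zeta_u-\zeta_v)^2\le b^2|\omega_u-\omega_v|^2$, and the same expression with $|\omega_u-\omega_v|^2$ in place of the expectation equals $\sum_{i\le K}\lambda_i$.

Next, $\E|x|^2=K$. By the Hermite expansion and Cauchy--Schwarz,
\[
\operatorname{Var}|x|^2\le C\sum_{u,v}r_u^2r_v^2|\langle\omega_u,\omega_v\rangle|\le CK^{3/2}.
\]
For large $K$, each of the events $|x|^2<K/2$, $|\operatorname{supp}x|>\eps_0n$ and $x^TLx>4(1+b^2)K\lambda_K$ has probability at most $1/4$. So some outcome avoids all three.
\end{proof}

The next lemma reduces lower bounds on the Hessian to bounded test vectors.

\begin{lemma}\label{lem:trunc}
For every $\gamma>0$ there are $M,\tau,\eps>0$ with the following property. If $a,m\in(-1,1)^V$, $|m-a|_1\le\eps n$ and $\|x\|^2=n$, then there is $\tilde x$ with $|\tilde x|_\infty\le M$, supported on $\{v:1-a_v^2\ge\tau\}$, such that
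\[
H_m(x)\ge H_a(\tilde x)+\tfrac12\|x-\tilde x\|^2-\gamma n.
\]
\end{lemma}

\begin{proof}
Since $|x|_1\le Cn$, there is a constant $s_0\ge1$ such that $|x_v|>e^{s_0}$ for at most $\eps_0n$ vertices. For a small $b>0$ put
\[
s_v=\max(s_0,\log|x_v|),\qquad\phi_v=\min\big(\pi/2,\ b\log(s_v/s_0)\big),
\]
and let $x'_v=x_v\cos\phi_v$ and $x''_v=x_v\sin\phi_v$. Then $|x'|_\infty\le M=M(b)$, and $x''$ has support of size at most $\eps_0n$. Expanding, as in the IMS localization formula,
\[
|H_m(x)-H_m(x')-H_m(x'')|\le C\sum_{uv\in E}|x_ux_v|(\phi_u-\phi_v)^2.
\]
If $t=s_v-s_u>0$, then $|x_ux_v|\le e^{-t}x_v^2$ and $|\phi_u-\phi_v|\le bt(1+t)/s_v$. So the right side is at most $Cb^2\sum_{s_v>s_0}\kappa_vx_v^2/s_v^2$.

Choose $A$ with $\sum_ve^{\kappa_v/A}\le Cn$. A term with $\kappa_v\le4As_v$ is at most $Cx_v^2/\kappa_v$. Any other term has $x_v^2\le e^{\kappa_v/2A}$ and is at most $Ce^{\kappa_v/A}$. The total is thus at most $Cb^2n$. Using~\eqref{eq:smallset} and $|x_v-x'_v|\le|x''_v|$, we get for small $b$
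\begin{equation}\label{eq:ims}
H_m(x)\ge H_m(x')+\|x-x'\|^2-\gamma n/2.
\end{equation}

Let $\tilde x$ be the restriction of $x'$ to $U=\{v:1-m_v^2\ge2\tau,\ |m_v-a_v|\le\tau/2\}$. On $U$ we have $1-a_v^2\ge\tau$. The matrix $H_m$ is $\operatorname{diag}(1/(1-m_v^2))$ plus bounded edge terms, so
\[
H_m(x')-H_m(\tilde x)-\|x'-\tilde x\|^2\ge\sum_{v\notin U}\Big(\frac{x_v'^2}{1-m_v^2}-x_v'^2-CMd_v|x'_v|\Big).
\]
For $\tau\le1/4$, a term with $1-m_v^2<2\tau$ is at least $-C\tau M^2d_v^2$. There are at most $2\eps n/\tau$ other terms, each at least $-CM^2d_v$. Finally, the entries of the Hessian are Lipschitz on $U$, and so
\[
|H_m(\tilde x)-H_a(\tilde x)|\le CM^2\tau^{-2}\sum_v(1+d_v)|m_v-a_v|\le CM^2\tau^{-2}\sqrt\eps\,n.
\]
Choose $\tau$ and then $\eps$ so that these errors total at most $\gamma n/2$. The lemma follows from~\eqref{eq:ims}, because $\|x-x'\|^2+\|x'-\tilde x\|^2\ge\frac12\|x-\tilde x\|^2$.
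\end{proof}

For $a\in(-1,1)^V$, let $\mu_1(a)\le\mu_2(a)\le\cdots$ be the eigenvalues of $D^{1/2}H_aD^{1/2}$. Let $\Pi_a$ be the $K\times n$ matrix whose rows are its first $K$ orthonormal eigenvectors. Put $c_1=1/(2C_1)\le1/16$.

\begin{proposition}\label{prop:concave}
There are $\eps_1,\delta_1>0$ such that the following hold.
\begin{itemize}
\item[(i)] If $a$ is within $\ell^1$ distance $\eps_1n$ of $\N_{\delta_1}$, then $\mu_1(a)\ge-c_1/2$.
\item[(ii)] If $\mu_1(a)\ge-c_1$ and $|m-a|_1\le\eps_1n$, then $H_m(x)+|\Pi_aD^{-1/2}x|^2\ge\frac{c_1}4\|x\|^2$ for all $x$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $M,\tau$ and $\eps_1$ from Lemma~\ref{lem:trunc} with $\gamma=c_1/4$, and normalize $\|x\|^2=n$.

(i) Let $a'\in\N_{\delta_1}$ be close to $a$. The lemma gives $H_a(x)\ge H_{a'}(\tilde x)-c_1n/4$. For $t\le\tau/(4M)$, Taylor's theorem gives
\[
2\delta_1n\ge\Gamma_h(a'+t\tilde x)+\Gamma_h(a'-t\tilde x)-2\Gamma_h(a')=-t^2H_{a'}(\tilde x)+O_{M,\tau}(t^3n).
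\]
Taking $t$ and then $\delta_1$ small yields $H_{a'}(\tilde x)\ge-c_1n/4$.

(ii) Apply Lemma~\ref{lem:LOT} to $D^{1/2}H_aD^{1/2}-\mu_1I$. Together with~\eqref{eq:smallset} it gives $1-\mu_1\le C_1(\mu_K-\mu_1)$, so $\mu_K\ge c_1$. Therefore
\[
H_a(\tilde x)\ge c_1\|\tilde x\|^2-2c_1|\Pi_aD^{-1/2}\tilde x|^2\ge c_1\|\tilde x\|^2-4c_1\|x-\tilde x\|^2-|\Pi_aD^{-1/2}x|^2.
\]
By Lemma~\ref{lem:trunc}, the left side of (ii) is at least $c_1(\|\tilde x\|^2+\|x-\tilde x\|^2)-c_1n/4\ge c_1n/4$.
\end{proof}

\subsection{Listing the near-maximizers}

We need three facts.

(N1) Given $1$-Lipschitz functions $f_v$ and a fixed $\delta>0$, we can maximize $\Gamma_h(m)+\sum_vf_v(m_v)$ to within $\delta n$ in polynomial time. To do so, restrict each coordinate to a fine grid of bounded size whose extreme points are within $\delta/(10+10|h|_\infty)$ of $\pm1$. Rounding $m_v$ in the direction of $h_v$, whenever possible, loses little. The discrete problem is pairwise supermodular and reduces to a minimum cut~\cite{SF}. This approach to the Bethe free energy is due to Weller and Jebara~\cite{WJ}.

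(N2) If $r$ points of $\N_\delta$ are sorted coordinatewise, then each resulting point lies in $\N_{r\delta}$. This follows from supermodularity.

(N3) Put $F_v(m)=\tanh\big(h_v+\sum_{u\sim v}\partial_1\psi_{\beta_{uv}}(m_v,m_u)\big)$. If $m\in\N_\delta$, then $|m-F(m)|^2\le C\sqrt\delta\,n$. Indeed, since $\mathsf s''\le-1$, moving from $m$ to $m+t(F(m)-m)$ increases $\Gamma_h$ by at least $\frac t2|m-F(m)|^2-Ct^2n$. Now take $t=\sqrt\delta$.

\begin{lemma}\label{lem:list}
For every $\eps>0$ there are $\delta>0$ and a polynomial time algorithm that lists a bounded number of points of $(-1,1)^V$, such that every point of $\N_\delta$ is within $\ell^1$ distance $\eps n$ of one of them.
\end{lemma}

\begin{proof}
We choose constants in the order $M,\varphi,\tau,\delta',\delta$.

\emph{Step 1: near-maximizers agree outside boundedly many expanders.}
Call $v$ \emph{live} if $|h_v|\le M$ and $d_v\le M$. Consider the graph on the live vertices formed by the edges with $\beta_{uv}\ge1/M$, and start with it as a single piece. While some piece has at least $\eps_0n/2$ vertices and its Laplacian has second eigenvalue below $\varphi$, split it by a Cheeger cut. The cut has at most $\sqrt{2M\varphi}$ edges per vertex of its smaller side. A vertex is on the smaller side at most $1+\log_2(2/\eps_0)$ times. So for small $\varphi$ we cut at most $n/M$ edges in all.

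At the end there are at most $2/\eps_0$ \emph{large} pieces, of size at least $\eps_0n/2$, and each has edge expansion at least $\varphi/2$. Group the other pieces into at most $1+2/\eps_0$ sets of size at most $\eps_0n$.

Let $m,m'\in\N_{\delta'}$. Below, $o(1)$ denotes a quantity that is small when $M$ is large and $\delta'$ is small. If $|h_v|>M$ and $d_v\le\sqrt M$, then $|F_v(m)-F_v(m')|\le2e^{-2(M-\beta\sqrt M)}$. By (N3) and the moment bounds on the degrees,
\[
\sum_{v\text{ not live}}(1+d_v)|m_v-m'_v|=o(1)n.
\]
Let $A$ be one of the groups, and exchange the coordinates of $m$ and $m'$ on $A$. By~\eqref{eq:mixed}, the sum of the two values of $\Gamma_h$ drops by at most
\[
C\sum_{u\in A,\ v\notin A,\ u\sim v}\beta_{uv}|m_v-m'_v|=o(1)n,
\]
since each edge here is weak, was cut, or ends at a vertex that is not live. So the point $m''$ equal to $m'$ on $A$ and to $m$ elsewhere lies in $\N_{o(1)}$. By~\eqref{eq:smallset}, the value of $\Gamma_h$ at the midpoint of $m$ and $m''$ exceeds the average of their values by at least $\|m-m''\|^2/8$. Hence $|m-m''|_1=o(1)n$.

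We may therefore fix $M$ so that, for small $\delta'$, any two points of $\N_{\delta'}$ differ by at most $\eps n/2$ in $\ell^1$ outside the large pieces.

\emph{Step 2: near-maximizers are almost ordered on each large piece.}
Put $\eps'=\eps\eps_0/8$. We claim there is $\tau>0$ such that, for small $\delta'$, every large piece $U$ and all $m,m'\in\N_{\delta'}$,
\begin{equation}\label{eq:order}
\sum_{v\in U}(m_v-m'_v)_+>\eps'n\quad\Longrightarrow\quad m\ge m'+\tau\text{ on at least }\tfrac34|U|\text{ vertices of }U.
\end{equation}
Let $f=(m\vee m')-m'$ and $e=|m\vee m'-F(m\vee m')|+|m'-F(m')|$, with absolute values taken coordinatewise. At a live vertex the derivative of $\tanh$ in $F_v$ is bounded below. Subtracting the two values of $F_v$ and using~\eqref{eq:mixed} gives
\[
f_u\le C_M(f_v+e_v)\qquad\text{for every edge $uv$ of the piece }U,
\]
with $C_M\ge1$. Let $A_j=\{v\in U:f_v\ge(2C_M)^{-j}\eps'/2\}$. Then $|A_0|\ge\eps'n/4$. By (N2) and (N3), for fixed $j$ the set $A_{j+1}$ contains all neighbors of $A_j$ in the piece, up to a number of exceptions that is an arbitrarily small multiple of $n$ when $\delta'$ is small. By expansion, $|A_{j+1}|\ge|A_j|+cn$ as long as $|A_j|<\frac34|U|$, where $c$ depends only on $M,\varphi,\eps'$ and $\eps_0$. After boundedly many steps we obtain~\eqref{eq:order}.

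\emph{Step 3: the search.}
Use (N1) to find $a^1\in\N_\delta$. Given $a^1,\dots,a^r$, put $\Lambda(m)=\sum_v\min_j|m_v-a_v^j|$. Find a point $a$ that maximizes $\Gamma_h+\sqrt\delta\,\Lambda$ to within $\delta n$. Then $a\in\N_{3\sqrt\delta}$. If $\Lambda(a)>\tau'n$, where $\tau'=\tau\eps_0/8$, add $a$ to the sequence and repeat. Otherwise stop.

At each vertex, at most $1+4/\tau'$ of the values $a_v^j$ are farther than $\tau'/2$ from all earlier ones. So the search stops with $r\le C/\tau'^2$. At that moment every $m\in\N_\delta$ satisfies
\begin{equation}\label{eq:stop}
\Lambda(m)\le\tau'n+2\sqrt\delta\,n<\tau\eps_0n/4,
\end{equation}
if $\delta$ is small. Sort the sequence coordinatewise into $b^1\le\dots\le b^r$. By (N2) these points lie in $\N_{\delta'}$ for small $\delta$.

Let $m\in\N_\delta$ and let $U$ be a large piece. Suppose that $\sum_U|m_v-b_v^j|>2\eps'n$ for all $j$. By~\eqref{eq:order}, for each $j$ either $m\ge b^j+\tau$ on three quarters of $U$, or $m\le b^j-\tau$ on three quarters of $U$. Consider the last index of the first kind and the index following it (one of the two may be absent). On at least half of $U$, $m_v$ is then at distance at least $\tau$ from every $b_v^j$. This contradicts~\eqref{eq:stop}.

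So on each large piece, $m$ is within $2\eps'n$ of some $b^j$. We list all points that equal some $b^j$ on each large piece and equal $b^1$ elsewhere. There are at most $r^{2/\eps_0}$ of them.
\end{proof}

\subsection{Proof of the Main Result}\label{s:main}

We first simulate one Gaussian observation by importance sampling. We describe the algorithm with exact arithmetic and exact sampling, and comment on accuracy after the proof.

\begin{lemma}\label{lem:step}
There are constants $T_0,C_2>0$ and a polynomial time algorithm that, given $h$, outputs a uniform $T\in[T_0,2T_0]$, a vector $y$ and a weight $W>0$, such that $X=WZ(h+y)/Z(h)$ satisfies:
\begin{itemize}
\item[(a)] $\E[Xf(y)\mid T]=\E f(y_T)$ for every bounded $f$;
\item[(b)] $\Pr(X\ge n^{-C_2})\ge n^{-C_2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:list} with $\eps=\eps_1/2$, and decrease $\delta$ so that $\delta\le\delta_1$. Discard the listed points with $\mu_1(a)<-c_1$. By Proposition~\ref{prop:concave}(i), the remaining points still cover $\N_\delta$. Let $T_0=\min(\delta/10,c_1/16)$.

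We use the variable $u=D^{1/2}y$. Let $\gamma_T$ be the centered Gaussian density with covariance $TI$. The density of $D^{1/2}y_T$ is
\[
p(u)=\gamma_T(u)\,e^{-T\operatorname{tr}D^{-1}/2}\,\frac{Z(h+D^{-1/2}u)}{Z(h)},\qquad\nabla\log p=-\frac uT+D^{-1/2}m,
\]
where $m=m(h+D^{-1/2}u)$. For a remaining point $a$ and for $z\in\mathbb Z^K$ with $|z|\le3\sqrt n$, define
\[
\Phi_{a,z}(u)=\max_{m'\in[-1,1]^V,\ |m'-a|_1\le\eps_1n}\Big\{\Gamma_{h+D^{-1/2}u}(m')-\tfrac12|\Pi_aD^{-1/2}m'-z|^2\Big\}.
\]
By Proposition~\ref{prop:concave}(ii), the objective is $\frac{c_1}4$-strongly concave in $\|\cdot\|$. So $\Phi_{a,z}$ can be computed by convex programming. Its gradient is $D^{-1/2}\hat m$, where $\hat m$ is the maximizer, and this gradient is $(4/c_1)$-Lipschitz. Consequently the density $q_{a,z}\propto\gamma_Te^{\Phi_{a,z}}$ is $\frac1{2T}$-strongly log-concave.

The algorithm picks $T$ and the pair $(a,z)$ uniformly, samples $u$ from $q_{a,z}$, and returns
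\[
y=D^{-1/2}u,\qquad W=\gamma_T(u)\,e^{-T\operatorname{tr}D^{-1}/2}/q_{a,z}(u).
\]
Then $X=p(u)/q_{a,z}(u)$, which gives (a).

By~\eqref{eq:chi}, with probability at least $1/2$ the time $T$ satisfies $\E\|\chi_T\|^2\le Cn$. Fix such a $T$. There are polynomially many pairs $(a,z)$, and $\E_q\min(p/q,1)=\int\min(p,q)$. So for (b) it suffices to find one pair with
\begin{equation}\label{eq:overlap}
\int\min(p,q_{a,z})\ge n^{-C}.
\end{equation}

Let $\zeta(s)=\min(1,(2-2s)_+)$, and define the cutoffs
\[
\phi_{a,z}(u)=\zeta\Big(\frac{|m-a|_1}{\eps_1n}\Big)\,\zeta\big(|\Pi_au/T-z|_\infty\big).
\]
At each $u$, boundedly many of them are nonzero. Because $\Sigma$ has nonnegative entries, the gradient of $|m-a|_1$ in $u$ has norm at most $\|\chi\|$. Thus $|\nabla\phi_{a,z}|\le C(1+\|\chi\|/n)$.

Put $\omega_{a,z}=\int\phi_{a,z}^2\,p$. By Lemma~\ref{lem:nearmax} and Markov's inequality, $m_T\in\N_\delta$ with probability at least $3/4$. With probability $1-o(1)$ we also have $|\Pi_au/T|\le2\sqrt n$ for all listed $a$. When both events occur, some cutoff equals $1$. Hence $\sum\omega_{a,z}\ge1/2$.

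Where $\phi_{a,z}>0$, the true magnetization $m$ is feasible in the definition of $\Phi_{a,z}$. Strong concavity bounds $\|m-\hat m\|$ by a constant times the dual norm of the gradient of the objective at $m$. By Lemma~\ref{lem:residual},
\[
\|m-\hat m\|^2\le C\Big(\log n+\frac{\|\chi\|^2}n+|\Pi_a(D^{-1/2}m-u/T)|^2\Big).
\]
Under $p$, the vector $u/T-D^{-1/2}m$ is the conditional expectation of $B_T/T$ given $u$. So the last term has expectation at most $K/T$.

Let $I_{a,z}$ be the relative Fisher information of the density $p_{a,z}=\phi_{a,z}^2p/\omega_{a,z}$ with respect to $q_{a,z}$. The bounds above give
\[
\sum_{a,z}\omega_{a,z}I_{a,z}=\sum_{a,z}\int\big|2\nabla\phi_{a,z}+\phi_{a,z}D^{-1/2}(m-\hat m)\big|^2\,p\le C\log n.
\]
Let $N$ be the number of pairs. Those with $\omega_{a,z}\ge1/(4N)$ have total mass at least $1/4$, so one of them has $I_{a,z}\le C\log n$. For this pair, the Bakry--\'Emery log-Sobolev inequality gives $\mathrm{KL}(p_{a,z}\|q_{a,z})\le TI_{a,z}\le C\log n$. The Bretagnolle--Huber inequality then gives $\int\min(p_{a,z},q_{a,z})\ge\frac12e^{-\mathrm{KL}}\ge n^{-C}$. Since $p\ge p_{a,z}/(4N)$, this proves~\eqref{eq:overlap}.
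\end{proof}

The densities $q_{a,z}$ are log-concave and have bounded condition number. They can be sampled within any inverse polynomial total variation distance, and normalized within a factor of two, in polynomial time~\cite{AK,LV}. This suffices, since we make polynomially many calls and need only a polynomial factor. The convex programs and the eigenvectors also require only inverse polynomial accuracy.

Call a field $h$ \emph{$M$-polarized} if $|h_v|\ge\beta d_v+M$ for all but $\eps_0n/2$ vertices.

\begin{lemma}\label{lem:base}
There is a constant $M$ such that for $M$-polarized fields, $Z(h)$ can be computed within a factor of two in polynomial time.
\end{lemma}

\begin{proof}
Let $S$ consist of the exceptional vertices, the vertices with $\kappa_v>\kappa_0$, and the neighbors of the latter. For a large constant $\kappa_0$ we have $|S|\le\eps_0n$. Put $\omega=1/(2\kappa_0^2)$. Let $w=\theta_1$ on edges inside $S$, and $w=\omega\theta_1$ on the other edges.

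Each of those other edges has both endpoints in $\{\kappa\le\kappa_0\}$ and contributes at least $-\omega(\xi_u^2+\xi_v^2)$ to $Q_w$. With Lemma~\ref{lem:hardy} this gives $Q_{tw}(\xi)\ge\frac12\|\xi\|^2$ for all $\xi$ and all $t\in[0,1]$.

The weighted Ihara identity (see~\cite{WF}) states that, for small $t$, the $(u,b)$ entry of $Q_{tw}^{-1}$ is the total weight $N_u$ of the NB walks from $u$ to $b$. To check it, let $N_{uv}$ count the walks with first step $uv$, and solve the equations $N_{uv}=tw_{uv}(N_v-N_{vu})$ and $N_u=\mathbf 1_{u=b}+\sum_vN_{uv}$. The series in $t$ has nonnegative coefficients, and $Q_{tw}$ is invertible on $[0,1]$. By Pringsheim's theorem the series converges at $t=1$. So the NB walks from any vertex have total $w$-weight at most $2n\max_v\kappa_v\le n^2$.

Now compute a marginal, under any conditioning, by the recursion
\[
x_v=h_v+\sum_{u\text{ child of }v}\atanh(\tanh\beta_{uv}\tanh x_u)
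\]
on Weitz's tree~\cite{Weitz}, truncated at depth $L$. The derivative of $x_v$ in $x_u$ is at most $\theta$. If $u\notin S$, then $|x_u|\ge M$, and the derivative is at most $\theta\sech^2(M)/(1-\theta^2)\le\theta\omega^2$ for large $M$. A vertex of a path lies on at most two of its edges. So the product of the derivatives along a path of length $L$ is at most $C(\theta/\theta_1)^L$ times its $w$-weight. The truncation error is therefore at most $Cn^2(\theta/\theta_1)^L$.

For $L=C\log n$ this error is below $n^{-2}$, and by (T4) the tree has polynomial size. Fix the spins one at a time to their approximately more likely values. Dividing the weight of the resulting configuration by the product of the computed conditional probabilities gives $Z(h)$ to the required accuracy.
\end{proof}

\begin{proof}(Theorem~\ref{thm:general})
Given $\sigma$, the coordinates of $y_t$ are independent Gaussians, and
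\[
\Pr\big(|h_v+y_t(v)|<\beta d_v+M\bigm|\sigma\big)\le(\beta d_v+M)\sqrt{\kappa_v/t}.
\]
By Hoeffding's inequality there is a constant $J$ such that, for $t\ge JT_0$, the field $h+y_t$ is $M$-polarized except with probability $e^{-cn}$.

Apply Lemma~\ref{lem:step} $J$ times, each time adding the output $y$ to the current field. Let $h'$ be the final field, and put $X=W_1\cdots W_JZ(h')/Z(h)$. By (b), $\Pr(X\ge n^{-C_2J})\ge n^{-C_2J}$. By (a), the law of $h'$ weighted by $X$ is that of $h+y_{T_1+\dots+T_J}$. So $\E X=1$ and $\E[X;\,h'\text{ is not polarized}]\le e^{-cn}$.

If $h'$ is polarized, compute $W_1\cdots W_JZ(h')$ by Lemma~\ref{lem:base}. Otherwise return $0$. Up to a constant factor, the output has mean at most $Z(h)$, and it is at least $n^{-C_2J}Z(h)$ with probability at least $\frac12n^{-C_2J}$. The maximum of $n^{C_2J+1}$ independent runs is therefore within a polynomial factor of $Z(h)$, with probability $1-o(1)$. Proposition~\ref{prop:SJ} completes the proof.
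\end{proof}

\subsection{Random graphs are tame}

\begin{proposition}\label{prop:tame}
Let $d>1$ and $d\rho^2<1$. There is a $\rho$-tame family that contains $G(n,d/n)$ with high probability. For integer $d\ge2$ the same holds for the random $(d+1)$-regular graph.
\end{proposition}

\begin{proof}
We show that each condition holds with high probability for fixed $\delta$ and $A$. A diagonal argument then gives the family. Choose $\eta'\le1/100$ so small that $R=\lfloor\eta'\log_dn\rfloor$ satisfies $R\le\ell$ and $\ell+R\le(1-\eta')\log_dn$. Choose $\lambda>1$ with $\lambda^2d\rho^2<1$.

We use three standard facts about $G(n,d/n)$. The maximum degree is $o(\log n)$. All but $o(n)$ balls of radius $R$ are trees. For every $\delta>0$ there is $\eps>0$ such that
\begin{equation}\label{eq:sparse}
e(S)\le(1+\delta)|S|\quad\text{whenever }|S|\le\eps n.
\end{equation}

\emph{Conditions (T4) and (T5).}
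Call the number of edges minus the number of vertices the \emph{excess} of a graph. A connected graph with minimum degree at least two and excess $s\ge1$ is a subdivision of one of finitely many multigraphs. The expected number of such subgraphs with $j$ edges is thus at most $C_sj^{3s}d^jn^{-s}$. So for fixed $s$, with high probability,
\begin{equation}\label{eq:excess}
\text{every connected subgraph of excess at least $s$ has at least $(1-\eta'/2)s\log_dn$ edges.}
\end{equation}
Taking $s=1$ shows that every ball of radius $20R$ has at most one cycle. In such a ball, two vertices are joined by at most two NB walks of any given length.

Put $X_{v,j}=|B(v,j)|/d^j$. By comparison with a branching process and~\cite[Theorem 2.3]{MS09}, every exponential moment of $X_{v,j}$ is bounded uniformly in $j$ and $n$. Hence $X_{v,j}\le3\log n$ for all $v$ and all $j\le R$, with high probability. This gives (T4).

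For (T5), add the NB walks between two given vertices to their union one at a time. After the first, each walk that brings a new edge increases the excess, and it adds at most $(1-\eta')\log_dn$ edges. By~\eqref{eq:excess} this happens boundedly often. So the union has $O(\log n)$ vertices. A walk is determined, up to boundedly many choices, by its length and its positions at multiples of $R$. This proves (T5).

\emph{The weights, and conditions (T1) and (T2).}
Define
\[
k_z=\max\{\lambda^{-i-j}X_{v,j}:\ 0\le i,j\le R,\ v\in B(z,i)\}.
\]
Then $k_z\ge1$ and $d_z\le\lambda dk_z$. Let $\mathcal E(z,r,s)$ be the increasing event that $X_{v,j}\ge s$ for some $v\in B(z,r)$ and some $j\le r$. By symmetry and Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\Pr(\mathcal E(z,r,s))\le\sum_{j\le r}\E\big[|B(v,r)|;\,X_{v,j}\ge s\big]\le C(r+1)d^re^{-s}.
\end{equation}
Summing over $r=i+j$ gives $\Pr(k_z>s)\le Ce^{-s}$. It also shows that $k_z$ is determined by a ball of large constant radius, except with small probability. By local convergence, $\frac1n\sum_ze^{k_z/4}$ converges in probability to a constant. This gives (T1).

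For $j\le R$, at most $2|B(u,j)|$ NB walks of length $j$ start at $u$. Each ends at a vertex $z$ with $k_z\ge|B(u,j)|(\lambda^2d)^{-j}$. For $j>R$, there are at most $(6\log n)^{\lceil j/R\rceil}d^j\le(\lambda^2d)^j$ such walks. So the sum in (T2) is at most $2\sum_j(\lambda^2d\rho^2)^j$.

\emph{Condition (T6).}
Condition on the presence of a given cycle of length $j$, and let $G^-$ be the graph without its edges. A ball of $G$ is covered by the $G^-$-balls of the same radius around its center and around the cycle vertices. So for $v$ on the cycle, $k_v$ is at most $j+1$ times the largest $G^-$-weight of a cycle vertex. Hence the conditional expectation of $k_ve^{Ad_v}$ is at most $C_Aj^2$. The sum in (T6) therefore has expectation at most $C_A\sum_jj^2(d\rho^2)^j<\infty$, and Markov's inequality applies.

\emph{Condition (T3).}
Call $z$ \emph{light} if $k_z\le K_0$, and \emph{heavy} otherwise. Put $L=\lfloor R/3\rfloor$. We first show that for a large constant $K_0$, with high probability, at least half of the vertices of every path on $L$ vertices are light.

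Fix such a path $\gamma$, condition on its presence, and let $G^-$ be the graph without its edges. We work on the event that balls of radius $20R$ have at most one cycle. For $z\in\gamma$, the path then splits into at most two paths of a breadth first tree from $z$. So $B(z,r)$ contains at most $4(r+1)$ vertices of $\gamma$.

Suppose $z\in\gamma$ is heavy, as witnessed by $i,j,v$, and put $r=i+j$. The ball $B(v,j)$ is covered by at most $5(r+1)$ balls of $G^-$ of radius $j$, centered at $v$ and at the vertices of $\gamma\cap B(z,r)$. So for some $u\in\gamma\cap B(z,r)$, the event
\[
\mathcal E_{u,r}=\mathcal E\big(u,\,r,\,K_0\lambda^r/(5r+5)\big)
\]
occurs in $G^-$, with a witness inside $B(z,3r)$.

Select disjoint balls $B(z_i,3r_i)$ among these, greedily in decreasing order of radius. The balls $B(z_i,6r_i)$ cover the heavy vertices of $\gamma$. So if half of $\gamma$ is heavy, then $\sum_i(r_i+1)\ge L/48$, and the events $\mathcal E_{u_i,r_i}$ occur disjointly at distinct vertices $u_i$. By the van den Berg--Kesten inequality~\cite{BK}, for any $A>0$ this has probability at most
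\[
e^{-AL/48}\Big(1+\sum_r\Pr(\mathcal E_{u,r})e^{A(r+1)}\Big)^L.
\]
By~\eqref{eq:tail}, the bracket is at most $2$ when $K_0$ is large in terms of $A$. The expected number of paths is at most $nd^L$, and $L$ is of order $\log n$. Taking $A$ large proves the claim.

Now suppose $G[S]$ is connected, has minimum degree at least two, and satisfies $e(S)>|S|$. Run the NB random walk on $G[S]$ for $R$ steps from a uniform directed edge. This walk is stationary, and it stays in a ball with at most one cycle. If that cycle lies in $G[S]$, then it contains a vertex of degree at least three in $G[S]$, where the walk leaves it with probability at least $1/2$.

So with probability at least $1/2$ the walk goes around the cycle at most once. In that case one of its three parts, before, on and after the cycle, contains a path on $L$ vertices. The expected number of visits to light vertices is thus at least $L/4\ge(R+1)/13$. By stationarity, light vertices carry at least $1/13$ of the total degree of $G[S]$. Their degrees are at most $\lambda dK_0$. Hence $\sum_{v\in S}1/k_v\ge c|S|$.

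A minimal set violating the inequality in (T3) is connected, has minimum degree at least two, and has $e(S)>|S|$. It therefore satisfies $e(S)>(1+c\delta)|S|$. By~\eqref{eq:sparse}, it has more than $\eps n$ vertices for some $\eps>0$.

\emph{Regular graphs.}
Take $k_v=1$. Conditions (T1) and (T2) are immediate, and (T3) is the standard bound~\eqref{eq:sparse}. In the configuration model, a given graph with minimum degree at least two, excess $s\ge0$ and $j=O(\log n)$ edges has at most $C_sd^jn^{-s}$ copies in expectation. This gives~\eqref{eq:excess}, and hence (T4) and (T5) as before. It also bounds the terms of (T6) with $g_v\le\log_dn$. The remaining terms total $O(n\rho^{2\log_dn})=o(1)$.
\end{proof}

\begin{proof}(Theorem~\ref{thm:ER})
Choose $\rho$ with $\tanh\beta<\rho<d^{-1/2}$, and apply Proposition~\ref{prop:tame} and Theorem~\ref{thm:general}.
\end{proof}

\subsection{Hardness above the Kesten--Stigum bound}

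We use the following result of Cai et al.~\cite[Corollary 4]{CGG}, after flipping the spins on one side of their bipartite graphs. For every rational $J>0$ there is $\Delta$ such that it is \#BIS-hard to approximate the partition function with coupling $J$ and fields $\pm1$ on graphs of maximum degree $\Delta$.

\medskip
\begin{proof}(Theorem~\ref{thm:hard})
A very strong positive field at a vertex, together with a correction of $-\beta$ at each of its neighbors, deletes that vertex up to a known factor and a negligible error. So we may work with any induced subgraph of $G$.

Fix a rational $p\le\theta$ with $dp^2>1$. Choose $\alpha>0$ so small that $d'=(1-\alpha)d$ satisfies $(d'p)^{2(1-\alpha)}>d'>1$. Put $L=\lfloor(1-\alpha)\log_{d'}n\rfloor$. Then $(d'p)^{2L}\ge n^{1+c}$ for some $c>0$.

Call a rooted tree of depth $L$ \emph{good} if, with probability at least $c_0$, the cluster of the root in $p$-percolation has at least $\frac12(d'p)^L$ vertices at depth $L$. This can be tested by dynamic programming. Consider the Galton--Watson tree with offspring law $\mathrm{Bin}(\lceil(1-\alpha)n\rceil,d/n)$. By the second moment method, there is $c_0=c_0(d,\beta)>0$ for which this tree is good with probability at least $c_0$. Fix a rational $J>0$ with $\tanh J<c_0^2\theta^2/2$, and take the corresponding $\Delta$.

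\emph{The embedding.}
Let $G_1$ be an instance of the hard problem with $N$ vertices. Put $n=N^A$ with $A=\lceil20/\alpha\rceil$, and generate $G\sim G(n,d/n)$. Explore $N^2$ disjoint trees of depth $L+1$. When expanding a vertex, query its edges to exactly $\lceil(1-\alpha)n\rceil$ unused vertices. With high probability the resulting forest has at most $n^{1-\alpha/2}$ vertices. So the exploration never runs out of vertices, and it is coupled with independent Galton--Watson trees.

Call a root a \emph{hub} if at least $\Delta$ of its children carry good trees. Each root is a hub with probability bounded below. With high probability there are at least $N$ hubs, and no two roots are adjacent. Assign a hub to each vertex of $G_1$. To each edge $ij$ of $G_1$ assign its own good tree at hub $i$ and its own good tree at hub $j$. Call their union a \emph{link}, and call their roots $r$ and $r'$.

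Delete everything except the assigned hubs and links. Also delete every link vertex that has a non-forest edge to a forest vertex outside its link. In the remaining induced graph, each link is attached to the rest only by the edges $ir$ and $jr'$, provided $r$ and $r'$ survive.

\emph{Links transmit a constant correlation.}
Given the forest, the unqueried pairs are independent edges. They include all pairs of leaves at depth $L+1$. Perform $p$-percolation on a link. With probability at least $c_0^2$, the clusters of $r$ and $r'$ in their own trees both contain at least $\frac12(d'p)^L$ leaves. Condition on this event.

Except with probability $\exp(-n^{\Omega(1)})$, an open edge of $G$ joins the two sets of leaves. It completes an open path from $r$ to $r'$ on $2L+2$ vertices. The choice of this path does not depend on the edges leaving the link. So the path loses a vertex in the deletion with probability $O(Ln^{-\alpha/2})$.

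Apply Markov's inequality and a union bound over the at most $\Delta N$ links. With high probability over $G$, in every remaining link $p$-percolation connects $r$ to $r'$ with probability at least $c_0^2/2$. The random cluster representation of the zero field model dominates $\theta$-percolation~\cite[Theorem 3.21]{Grimmett}. So the zero field correlation $s=\E[\sigma_r\sigma_{r'}]$ within the link is at least $c_0^2/2$.

\emph{Tuning the couplings.}
Put a field $t$ at $r$ and no field elsewhere in the link. By spin flip symmetry, summing out the link produces the factor
\[
Z'\cosh(t+\beta\sigma_i+J'\sigma_j),\qquad\tanh J'=s\theta.
\]
Here $Z'$ is an explicit function of $s$ and of the zero field partition function of the link. Both quantities can be estimated to inverse polynomial accuracy by~\cite{JS}. For $s$, compare the partition functions with and without an extra edge $rr'$.

The factor above equals $\exp(a_0+a_1\sigma_i+a_2\sigma_j+J(t)\sigma_i\sigma_j)$ for explicit $a_0,a_1,a_2$ and $J(t)$. We have $\tanh J(0)=s\theta^2>\tanh J$, and $J(t)\to0$ as $t\to\infty$, uniformly in $s$. So we can find a bounded $t$ with $|J(t)-J|\le N^{-2}$. Set the fields at the hubs to those of $G_1$, minus the terms $a_1$ and $a_2$ from their links. Then $Z(h)$ equals the partition function of $G_1$ times a computed factor, up to a factor of two.

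Finally, let $G_0$ be an instance with $N_0$ vertices, and let $\eps$ be the required accuracy. Take $G_1$ to be $M\ge(N_0+1/\eps)^2$ disjoint copies of $G_0$, with $M$ also larger than a suitable constant. Put $c=1/(3A)$, so that $n^c\le\sqrt M$. The assumed algorithm estimates $Z_{G_0}^M$ within a factor $2\exp(\sqrt M)$. Taking the $M$th root gives $Z_{G_0}$ within a factor $e^{2\eps}$, with probability at least $2/3$. Repetition makes this an FPRAS.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AK} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. \emph{STOC}, 1991.
\bibitem{BHLLR} F.~Bencs, B.~Huang, D.~Z. Lee, K.~Liu and G.~Regts. On zeros and algorithms for disordered systems II: the antiferromagnetic Ising model up to Kesten--Stigum. arXiv:2610.40598.
\bibitem{BK} J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22, 1985.
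\bibitem{CGG} J.-Y. Cai, A.~Galanis, L.~A. Goldberg, H.~Guo, M.~Jerrum, D.~\v{S}tefankovi\v{c} and E.~Vigoda. \#BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. \emph{J. Comput. Syst. Sci.} 82, 2016. arXiv:1311.4451.
\bibitem{DLSS} E.~Davies, H.~Lee, J.~S. Sandhu and J.~Shi. Potential Hessian ascent III: sampling the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2605.03718.
\bibitem{DHMR} H.~Du, B.~Huang, S.~Mohanty and A.~Rajaraman. Sampling from the Sherrington--Kirkpatrick model up to criticality. arXiv:2610.17717.
\bibitem{EM} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{EMS} A.~El Alaoui, A.~Montanari and M.~Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}, 2022.
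\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{GJ} L.~A. Goldberg and M.~Jerrum. The complexity of ferromagnetic Ising with local fields. \emph{Combin. Probab. Comput.} 16, 2007.
\bibitem{Grimmett} G.~Grimmett. \emph{The Random-Cluster Model}. Springer, 2006.
\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{HLPRW} T.~Helmuth, H.~Lee, W.~Perkins, M.~Ravichandran and Q.~Wu. Approximation algorithms for the random-field Ising model. arXiv:2108.11889.
\bibitem{JS} M.~Jerrum and A.~Sinclair. Polynomial-time approximation algorithms for the Ising model. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{KLR} F.~Koehler, H.~Lee and A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. \emph{COLT}, 2022.
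\bibitem{LOT} J.~R. Lee, S.~Oveis Gharan and L.~Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61, 2014.
\bibitem{LY} J.~Liu and Y.~Yin. Approximating \#BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657.
\bibitem{LMRW} K.~Liu, S.~Mohanty, A.~Rajaraman and D.~X. Wu. Fast mixing in sparse random Ising models. \emph{FOCS}, 2024.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
\bibitem{MS09} E.~Mossel and A.~Sly. Rapid mixing of Gibbs sampling on graphs that are sparse on average. \emph{Random Structures Algorithms} 35, 2009. Numbering follows the arXiv version.
\bibitem{MS13} E.~Mossel and A.~Sly. Exact thresholds for Ising--Gibbs samplers on general graphs. \emph{Ann. Probab.} 41, 2013.
\bibitem{Newman} C.~M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 1980.
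\bibitem{Ruozzi} N.~Ruozzi. The Bethe partition function of log-supermodular graphical models. \emph{NIPS}, 2012.
\bibitem{SF} D.~Schlesinger and B.~Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden, 2006.
\bibitem{Simon} B.~Simon. Correlation inequalities and the decay of correlations in ferromagnets. \emph{Comm. Math. Phys.} 77, 1980.
\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.} 82, 1989.
\bibitem{Sly} A.~Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.
\bibitem{SS} A.~Sly and N.~Sun. Counting in two-spin models on $d$-regular graphs. \emph{Ann. Probab.} 42, 2014.
\bibitem{WF} Y.~Watanabe and K.~Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. \emph{NIPS}, 2009.
\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.
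\bibitem{WJ} A.~Weller and T.~Jebara. Approximating the Bethe partition function. \emph{UAI}, 2014.
\end{thebibliography}

\end{document}
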